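\documentclass[10pt,oneside]{article}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]

\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\regret}{regret}
\DeclareMathOperator{\violation}{violation}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dist}{dist}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Lags}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Price of Foresight in Online Convex Optimization\\ with Stochastic Constraints}
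\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies online convex optimization with i.i.d.\ constraints when the adversary who chooses the losses sees $H$ constraint samples that the learner has not yet seen. The standard model is $H=1$. For $L$-smooth constraint functions in dimension $d$, where $0\le L\le\infty$, we prove that the minimax value of the larger of regret and constraint violation is
\[
\sqrt T+\min\left\{\min\{1,L\}\sqrt{dH},\ LH,\ \sqrt{HT}\right\}
\]
up to logarithmic factors. In particular, $T/d$ rounds of foresight are harmless even for non-smooth constraints. The upper bound comes from a primal-dual framework that accepts any deterministic online linear optimization algorithm, at most doubles its regret bound, and needs neither Slater's condition nor strong duality. In high dimension, the framework is also optimal among projection-free algorithms, up to logarithmic factors, for every per-round budget of linear optimization calls.
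\end{abstract}

\section{Introduction}

In \emph{online convex optimization (OCO) with stochastic constraints}~\cite{YNW}, a learner picks decisions $x_1,\ldots,x_T$ from a convex set $\X$ and sees a loss $f_t$ and a constraint function $g_t$ after committing to $x_t$. The losses are adversarial, while $g_t=g(\cdot,\omega_t)$ for i.i.d.\ samples $\omega_t$. The learner wants to keep $\sum_t g_t(x_t)$ small and to compete with the hindsight optimum of
\begin{equation}\label{eq:bench}
\min_{x\in\X}\quad\sum_{t=1}^T f_t(x)\quad\text{s.t.}\quad \bar g(x):=\E_\omega[g(x,\omega)]\le0 .
\end{equation}
Lee, Ho-Nguyen, and Lee~\cite{LHL} gave a template that converts a projection-free OCO algorithm into an algorithm for this problem.

Their model draws a precise line for the adversary: $f_t$ may depend on $\omega_1,\ldots,\omega_t$, but on no later sample. Applications need not respect this line. Suppose that the constraint is driven by weather or demand and that the losses are market prices. Prices are set by parties who hold forecasts, so today's loss can depend on next week's constraint. The constraints are still i.i.d., and~\eqref{eq:bench} is still well defined. We therefore ask: \emph{how much does the learner lose when the adversary sees $H$ samples ahead?}

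The usual analysis says nothing about this question. It rests on the inequality $\E[\lambda_tg_t(x^*)]\le0$, where $\lambda_t$ is the dual variable and $x^*$ solves~\eqref{eq:bench}. An adversary with foresight can steer both $\lambda_t$ and $x^*$ into correlation with $\omega_t$. The learner could shield $\lambda_t$ by ignoring its last $H$ observations, but such a delay costs regret of order $\sqrt{HT}$~\cite{WO}. We show that the true price is often much smaller. It is
\begin{equation}\label{eq:Gamma}
\Gamma:=\min\left\{\min\{1,L\}\sqrt{dH},\ LH,\ \sqrt{HT}\right\},
\end{equation}
where $d$ is the dimension and $L\in[0,\infty]$ is the smoothness of the constraint functions.

\paragraph{Our Contributions}
\begin{enumerate}
\item We design a primal-dual framework that turns any deterministic online linear optimization algorithm with regret $\rho$ into one with regret $2\rho$ and constraint violation $\tilde O(\rho+\sqrt T+\Gamma)$, with high probability (Theorem~\ref{thm:upper}). No constraint qualification is assumed. The main step is a chaining argument that replaces the uniform convergence rate $\sqrt{dT}$ by $\sqrt{T+dH}$.
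\item We prove a lower bound that matches up to logarithmic factors for all $T,H,d,L$ (Theorem~\ref{thm:lower}). We also show that foresight breaks the usual primal-dual gradient method, even in one dimension and under Slater's condition (Theorem~\ref{thm:fail}).
\item With $m$ linear optimization calls per round, the optimal rate in high dimension is $\tilde\Theta(\sqrt T+T^{3/4}m^{-1/4}+\Gamma)$ (Corollary~\ref{cor:pf}). For $m=1$ and non-smooth functions we obtain $O(T^{3/4})$ regret and $\tilde O(T^{3/4})$ violation for all $H\le\sqrt T$. The corresponding bounds in~\cite{LHL} are $O(T^{5/6})$ and $O(T^{11/12})$, for $H=1$.
\end{enumerate}
Table~\ref{tab:results} lists the main special cases.

\begin{table}[h]
\centering
\begin{tabular}{c|c|c|c}
\toprule
Constraints & Minimax rate & Rate $\sqrt T$ for & Rate $T^{3/4}$ with $m=1$ for\\
\midrule
Non-smooth, $d\le T$ & $\sqrt T+\sqrt{dH}$ & $H\le T/d$ & $H\le T^{3/2}/d$\\
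Non-smooth, $d\ge T$ & $\sqrt{HT}$ & $H=O(1)$ & $H\le\sqrt T$\\
Smooth ($L=1$) & $\sqrt T+\min\{\sqrt{dH},H\}$ & $H\le\max\{\sqrt T,T/d\}$ & $H\le\max\{T^{3/4},T^{3/2}/d\}$\\
Affine ($L=0$) & $\sqrt T$ & all $H$ & all $H$\\
\bottomrule
\end{tabular}
\caption{Rates for the larger of regret and constraint violation, with logarithmic factors omitted.}\label{tab:results}
\end{table}

\section{Related Work}

Our question belongs to the literature on OCO with long-term constraints and on projection-free learning, and our proofs borrow from empirical process theory.

\paragraph{OCO with Long-Term Constraints}
Mahdavi, Jin, and Yang~\cite{MJY} introduced the primal-dual gradient approach for a fixed constraint. For stochastic constraints, Yu, Neely, and Wei~\cite{YNW} proved $O(\sqrt T)$ regret and violation under Slater's condition. The closest recent result is due to Yu, Lee, and Lee~\cite{YLL}, who obtain $O(\sqrt T)$ regret and $O(\sqrt T\log T)$ violation without that condition. They use projections and take the losses to be independent of the constraint samples. Their exponentially growing multipliers go back to Sinha and Vaze~\cite{SV}, and our doubling of the multiplier range is a discrete form of the same idea. To our knowledge, losses that anticipate the constraint samples have not been studied. Work on predictions, such as~\cite{AIL}, gives the advance information to the learner instead.

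For adversarial constraints, sublinear guarantees are impossible in general~\cite{MTY}. They become possible against comparators that are feasible in every round~\cite{SV} or on every window~\cite{LDPSM}. These conditions concern the realized values $g_t(x^*)$, and the solution of~\eqref{eq:bench} can be far from meeting them. Indeed, uniform convergence for convex Lipschitz functions depends on the dimension~\cite{SSSS,Feldman}, and a point with $\bar g(x)\le0$ can have $\sum_tg_t(x)$ of order $\min\{\sqrt{dT},T\}$.

\paragraph{Projection-Free Online Learning}
Hazan and Kale~\cite{HK} obtained $O(T^{3/4})$ regret with one linear optimization call per round. Weibel, Gaillard, Koolen, and Taylor~\cite{WGKT} and Aggarwal~\cite{Agg} showed that $\max\{\sqrt T,T^{3/4}m^{-1/4}\}$ is the optimal dimension-free order with $m$ calls per round. Garber and Kretzu~\cite{GK} treat adversarial constraints against comparators that are feasible in every round. For stochastic constraints, the template of~\cite{LHL} turns regret $T^\alpha$ into regret $T^{(2-\alpha)/(3-2\alpha)}$ and violation $T^{(5-3\alpha)/(6-4\alpha)}$. We keep its black-box viewpoint, but restrict attention to deterministic oracles.

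\paragraph{Techniques}
Our lower bound builds on Feldman's use of nearly orthogonal directions~\cite{Feldman}. The chaining argument combines covers indexed by lists of mistakes~\cite{BPS,RST} with adaptive truncation in the spirit of Ossiander~\cite{Oss}. The dimension-free bound uses interleaved sequences as in~\cite{WO}, and Lemma~\ref{lem:young} is a discrete relative of Young's integration inequality~\cite{Young}.

\section{Stochastic Constraints under Foresight}

Let $T\ge16$, let $\omega_1,\omega_2,\ldots$ be i.i.d.\ with an unknown law $P$, and let $g_t=g(\cdot,\omega_t)$. All norms on $\R^d$ are Euclidean. We normalize the problem as follows.

\begin{assumption}[Basic assumptions]\label{as:basic}
The set $\X$ is a compact convex subset of the unit ball of $\R^d$. The functions $f_t$ and $g(\cdot,\omega)$ are convex on $\X$ and have measurable subgradient selections $\nabla f_t$ and $\nabla g$ of norm at most $1$. Moreover, $|g|\le1$.
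\end{assumption}

\begin{assumption}[Smoothness]\label{as:smooth}
For some $L\in[0,\infty]$, we have $\|\nabla g(x,\omega)-\nabla g(y,\omega)\|\le L\|x-y\|$ for all $\omega$ and all distinct $x,y\in\X$.
\end{assumption}

Thus $L=\infty$ allows non-smooth constraints, and $L=0$ means that they are affine. The losses need not be smooth. Let $U$ collect any randomness that is independent of the samples, and put $\F_t=\sigma(U,\omega_1,\ldots,\omega_t)$ for $t\ge0$.

\begin{definition}[Foresight]
The adversary has foresight $H\in[T]$ if $f_t$ is $\F_{t+H-1}$-measurable for every $t$.
\end{definition}

The model of~\cite{LHL} is $H=1$, and $H=T$ reveals all samples before the game starts. The learner chooses $x_t$ using only $f_1,g_1,\ldots,f_{t-1},g_{t-1}$ and its own coins. We suppose that $\K=\{x\in\X:\bar g(x)\le0\}$ is nonempty and define
\[
\regret(T)=\sum_{t=1}^Tf_t(x_t)-\min_{x\in\K}\sum_{t=1}^Tf_t(x),\qquad \violation(T)=\sum_{t=1}^Tg_t(x_t).
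\]
The \emph{minimax rate} is the infimum over learners of the supremum over instances of $\max\{\E[\regret(T)],\E[\violation(T)]\}$. The learner is given $T,H,d,L$. Throughout, $c$ and $C$ denote positive universal constants that may change from line to line, and $\tilde O$ and $\tilde\Theta$ hide powers of $\log T$ only.

\section{Primal-Dual Framework with Multiscale Dual Updates}

Algorithm~\ref{alg} accesses $\X$ only through an oracle for online linear optimization, so it is projection-free whenever the oracle is.

\begin{definition}[Oracle]
For $\rho\ge1$, a $\rho$-oracle is a deterministic online algorithm whose decisions $x_t\in\X$ satisfy $\sum_{t=1}^n\ip{v_t}{x_t-x}\le\rho$ for all $n\le T$, all $x\in\X$, and all loss vectors with $\|v_t\|\le1$.
\end{definition}

It suffices to check $n=T$, since a shorter sequence can be padded with zeros. For example, online gradient descent is a $2\sqrt T$-oracle. Let
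\[
J=\lceil\log_2T\rceil+1,\qquad \Lags=\{1,2,4,\ldots,2^{J-1}\}.
\]
With $\Gamma$ from~\eqref{eq:Gamma} and the universal constant $C_0\ge1$ from Lemma~\ref{lem:noise} below, we use the parameters
\begin{equation}\label{eq:params}
B=C_0J^2(\sqrt T+\Gamma),\qquad \kappa=B/\sqrt J,\qquad \Delta=\rho+4B\sqrt J .
\end{equation}

\begin{algorithm}[h]
\caption{Primal-Dual Framework with Multiscale Dual Updates}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Initialize:} a $\rho$-oracle $\mathcal E$, multiplier range $\Lambda=\rho/\Delta$, phase start $\tau=1$, and $p_1=0$.
\FOR{$t=1$ {\bfseries to} $T$}
\STATE Play the point $x_t$ proposed by $\mathcal E$, and receive $f_t$ and $g_t$.
\STATE Send the loss vector $(\nabla f_t(x_t)+\Lambda p_t\nabla g_t(x_t))/(1+\Lambda)$ to $\mathcal E$.
\IF{$\sum_{s=\tau}^tg_s(x_s)>6\Delta$}
\STATE {\bfseries New phase:} set $\Lambda\leftarrow2\Lambda$, $\tau\leftarrow t+1$, $p_{t+1}=0$, and restart $\mathcal E$.
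\ELSE
\STATE {\bfseries Dual update:} reading $p_s$ as $0$ for $s<\tau$, set
\[
p_{t+1}=\argmax_{p\in[0,1]}\Big\{g_t(x_t)\,p-\frac\kappa2\sum_{k\in\Lags}\frac{(p-p_{t+1-k})^2}{k}\Big\}.
\]
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

The dual variable in round $t$ is $\Lambda p_t$. Its update maximizes a scalar quadratic and takes $O(\log T)$ operations. Keeping only the term $k=1$ would give projected gradient ascent. The other terms tie the dual variable to its own past at every dyadic lag. To describe their effect, extend a sequence $q\in\R^T$ by zero to $\mathbb Z$ and define its \emph{energy}
\[
\D(q)=\sum_{k\in\Lags}\frac1k\sum_{t\in\mathbb Z}(q_t-q_{t-k})^2 .
\]
For an interval $I\subseteq[T]$, let $p_I$ be the sequence that equals $p_t$ on $I$ and zero elsewhere. Our first lemma shows that any movement of the dual variable, at any time scale, earns negative dual regret.

\begin{lemma}\label{lem:dual}
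For every phase $I$ of Algorithm~\ref{alg} and every $p\in[0,1]$,
\[
\sum_{t\in I}(p-p_t)g_t(x_t)\le\frac34\kappa J+\frac T\kappa-\frac\kappa4\D(p_I).
\]
\end{lemma}

The oracle sees $g_t$ only through its tangent
\[
\ell_t(x)=g_t(x_t)+\ip{\nabla g_t(x_t)}{x-x_t}.
\]
The next lemma is our substitute for $\E[\lambda_tg_t(x^*)]\le0$. It bounds what the adversary gains from foresight in terms of the same energy.

\begin{lemma}\label{lem:noise}
There is a universal constant $C_0\ge1$ for which the following holds under Assumptions~\ref{as:basic} and~\ref{as:smooth}. Let $x_t\in\X$ and $p_t\in[0,1]$ be any $\F_{t+H-1}$-measurable random variables, $t\in[T]$. With probability at least $1-1/T$, for all intervals $I\subseteq[T]$ and all $x\in\X$,
\[
\sum_{t\in I}p_t\big(\ell_t(x)-\bar g(x)\big)\le B\left(1+\sqrt{\D(p_I)}\right).
\]
\end{lemma}

The use of tangents is essential. With $g_t$ in place of $\ell_t$, the left side can be of order $\sqrt{dT}$ even for $p_t\equiv1$. For tangents, we show that any $x$ can be tracked to accuracy $\epsilon$ by a predictable sequence that makes $O(\epsilon^{-2})$ corrections, each of which arrives $H$ rounds late. After chaining over $\epsilon$, the union bound over a $d$-dimensional net is needed only for a residual of total variance $O(T/d+H\log T)$. This gives $\sqrt{T+dH}$.

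The energy terms in the two lemmas cancel, which leads to the following guarantee.

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:basic} and~\ref{as:smooth} hold, and let the adversary have foresight $H$. Run Algorithm~\ref{alg} with a $\rho$-oracle and the parameters~\eqref{eq:params}. With probability at least $1-1/T$,
\[
\regret(T)\le2\rho,\qquad \violation(T)\le J(6\Delta+1)=O\left(\rho\log T+(\sqrt T+\Gamma)\log^{7/2}T\right).
\]
Both bounds also hold in expectation after adding $2$.
\end{theorem}

\section{Lower Bounds under Foresight}

Every term in the rate of Theorem~\ref{thm:upper} is necessary.

\begin{theorem}\label{thm:lower}
For all $T\ge16$, $H\in[T]$, $d\ge1$, and $L\in[0,\infty]$, there is an instance on the unit ball of $\R^d$ with linear losses and foresight $H$ that satisfies Assumptions~\ref{as:basic} and~\ref{as:smooth}, on which every learner has
\[
\E[\regret(T)]+\E[\violation(T)]\ge c\left(\sqrt T+\frac{\Gamma}{\sqrt{\log T}}\right).
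\]
Together with Theorem~\ref{thm:upper} for $\rho=2\sqrt T$, this shows that the minimax rate is $\tilde\Theta(\sqrt T+\Gamma)$.
\end{theorem}

The bound holds even for learners that know $P$. In the hard instance, the adversary finds in each window of $H$ rounds a direction that the upcoming samples penalize far more often than a fresh sample would, and it rewards that direction. A single point of $\K$ collects the rewards of all windows.

Next we show that foresight calls for a change of algorithm and not only of analysis. Consider the usual primal-dual gradient method, started at $x_1=0$ and $\lambda_1=0$:
\begin{equation}\label{eq:pd}
x_{t+1}=\Pi_\X\Big(x_t-\frac{\nabla f_t(x_t)+\lambda_t\nabla g_t(x_t)}{\sqrt T}\Big),\qquad
\lambda_{t+1}=\Big[\lambda_t+\frac{g_t(x_t)}{\sqrt T}\Big]_+ ,
\end{equation}
where $\Pi_\X$ is the projection onto $\X$.

\begin{theorem}\label{thm:fail}
Let $\sqrt T$ be a multiple of $4$ and $\X=[-1,1]$. There is an instance with affine constraints, $\bar g(-1)=-1/2$, and foresight $H=\sqrt T$ on which~\eqref{eq:pd} has $\E[\regret(T)]=\Omega(T^{3/4}/\sqrt{\log T})$.
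\end{theorem}

On that instance $\Gamma=0$, so Algorithm~\ref{alg} attains $O(\sqrt T)$ regret and $\tilde O(\sqrt T)$ violation.

\section{Projection-Free Learning under Foresight}

We use two results of Weibel et al.~\cite{WGKT} on learners that access $\X$ through at most $m$ linear optimization calls per round, for linear losses of norm at most $1$. First, on a set of diameter at most $D$, their deterministic $m$-step online Frank-Wolfe algorithm has regret at most $4.8D\max\{\sqrt T,T^{3/4}m^{-1/4}\}$. Second, if $d\ge1.1\cdot10^6(mT)^{7/2}$, then every such learner has expected regret at least $0.2\,T^{3/4}m^{-1/4}$ on some oblivious instance whose domain contains $0$ and has diameter at most $1$.

\begin{corollary}\label{cor:pf}
With $m$-step online Frank-Wolfe as its oracle, Algorithm~\ref{alg} makes at most $m$ linear optimization calls per round and no projection onto $\X$. It guarantees
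\[
\E[\regret(T)]=O\big(\sqrt T+T^{3/4}m^{-1/4}\big),\qquad \E[\violation(T)]=\tilde O\big(\sqrt T+T^{3/4}m^{-1/4}+\Gamma\big).
\]
For $d\ge1.1\cdot10^6(mT)^{7/2}$, the minimax rate over all learners in the oracle model of~\cite{WGKT} is
\[
\tilde\Theta\left(\sqrt T+T^{3/4}m^{-1/4}+\min\{LH,\sqrt{HT}\}\right).
\]
\end{corollary}
\begin{proof}
The upper bounds follow from the first result and Theorem~\ref{thm:upper}. For the lower bound, take the worse of the instance in Theorem~\ref{thm:lower} and the instance in the second result with $g\equiv0$. Since $d\ge T\ge H$, we have $\Gamma=\min\{LH,\sqrt{HT}\}$.
\end{proof}

We have not optimized the logarithmic factors. Algorithm~\ref{alg} needs an upper bound on $\Gamma$, and we leave open whether one can adapt to an unknown amount of foresight.

\appendix

\section{Performance Analysis of the Primal-Dual Framework (Algorithm~\ref{alg})}

We first prove Lemma~\ref{lem:dual} and then deduce Theorem~\ref{thm:upper}. Lemma~\ref{lem:noise} is proved in Appendix~\ref{app:noise}.

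\begin{proof}[\bf Proof of Lemma~\ref{lem:dual}]
Shift time so that $I=[n]$, put $p_s=0$ for $s\le1$, and write $c_t=g_t(x_t)\in[-1,1]$. In this proof $p_{n+1}$ denotes the value that the dual update would produce. The objective of the update is strongly concave with modulus $\kappa\sum_{k\in\Lags}1/k$. Hence
\[
c_t(p-p_{t+1})\le\frac\kappa2\sum_{k\in\Lags}\frac{(p-p_{t+1-k})^2-(p-p_{t+1})^2-(p_{t+1}-p_{t+1-k})^2}{k}.
\]
We also have $c_t(p_{t+1}-p_t)\le\frac1\kappa+\frac\kappa4(p_{t+1}-p_t)^2$. For each $k$, telescoping gives $\sum_{t=1}^n[(p-p_{t+1-k})^2-(p-p_{t+1})^2]\le k$. Adding these inequalities yields
\[
\sum_{t=1}^nc_t(p-p_t)\le\frac{\kappa J}2+\frac T\kappa-\frac\kappa4\sum_{k\in\Lags}\frac1k\sum_{t=2}^{n+1}(p_t-p_{t-k})^2 .
\]
The double sum contains every nonzero term of $\D(p_I)$ with $t\le n$. For each $k$, at most $k$ terms of $\D(p_I)$ with $t>n$ are nonzero, and each is at most $1/k$. So the double sum is at least $\D(p_I)-J$.
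\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:upper}]
The algorithm is deterministic, so $x_t$ and $p_t$ are $\F_{t+H-1}$-measurable. We work on the event of Lemma~\ref{lem:noise}. Let $x^*\in\K$ solve~\eqref{eq:bench}. For a phase $I$ with range $\Lambda$, put $R_I=\sum_{t\in I}(f_t(x_t)-f_t(x^*))$ and $V_I=\sum_{t\in I}g_t(x_t)$.

Note that $\ip{\nabla g_t(x_t)}{x_t-x^*}=g_t(x_t)-\ell_t(x^*)$. The oracle guarantee, the convexity of $f_t$, and Lemma~\ref{lem:noise} with $\bar g(x^*)\le0$ give
\[
R_I+\Lambda\sum_{t\in I}p_tg_t(x_t)\le(1+\Lambda)\rho+\Lambda\sum_{t\in I}p_t\ell_t(x^*)
\le(1+\Lambda)\rho+\Lambda\Big(B+\frac{B^2}\kappa+\frac\kappa4\D(p_I)\Big).
\]
Add $\Lambda$ times the inequality of Lemma~\ref{lem:dual}, with $p=1$ if $V_I>0$ and $p=0$ otherwise. The energy cancels. Since $T\le B^2$ and $\kappa=B/\sqrt J$, we have $B+(B^2+T)/\kappa+\frac34\kappa J\le4B\sqrt J$. Therefore
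\[
R_I+\Lambda[V_I]_+\le\rho+\Lambda\Delta\le2\Lambda\Delta ,
\]
where the last step uses $\Lambda\ge\rho/\Delta$.

Number the nonempty phases $0,\ldots,Q$, so that $\Lambda\Delta=2^j\rho$ in phase $j$. A phase $j<Q$ has $V_I>6\Delta$, and thus $R_I\le-2^{j+2}\rho$. The last phase has $R_I\le2^{Q+1}\rho$. It follows that the total regret is at most $2\rho$ if $Q=0$ and at most $0$ if $Q\ge1$.

Every phase has $R_I\ge-2T$. If $Q\ge1$, then phase $Q-1$ gives $2^Q\rho\le T$. Hence there are at most $J$ phases, and each has $V_I\le6\Delta+1$. Finally, regret and violation never exceed $2T$, which gives the bounds in expectation.
\end{proof}

\section{Analysis of Tangents Chosen with Foresight (Lemma~\ref{lem:noise})}\label{app:noise}

Throughout this appendix, $x_t$ and $p_t$ are as in Lemma~\ref{lem:noise}. We do not use the assumption that $\K$ is nonempty.

\subsection{Martingale Differences with Anticipating Weights}

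Let $\xi=(\xi_1,\ldots,\xi_T)$ be a sequence in a Euclidean space, extended by zero. Define
\[
S_k(t)=\xi_t+\cdots+\xi_{t+k-1},\qquad N(\xi)^2=\sum_{k\in\Lags}\frac1k\sum_{t\in\mathbb Z}\|S_k(t)\|^2 .
\]

\begin{lemma}\label{lem:young}
(a) For every $q\in\R^T$, we have $\|\sum_tq_t\xi_t\|\le N(\xi)\sqrt{\D(q)}$.

(b) If $\xi$ is a martingale difference sequence with $\|\xi_t\|\le b_t$ for constants $b_t$, then with probability at least $1-\delta$ we have $N(\xi)^2\le2J\ln(2/\delta)\sum_tb_t^2$.
\end{lemma}
\begin{proof}
(a) Let $A_k=\frac1k\sum_tq_tS_k(t)$ and $k_*=2^{J-1}\ge T$. Then
\[
\sum_tq_t\xi_t=A_1=A_{k_*}+\sum_{k\in\Lags,\,k<k_*}(A_k-A_{2k}).
\]
Since $S_{2k}(t)=S_k(t)+S_k(t+k)$, we have $A_k-A_{2k}=\frac1{2k}\sum_t(q_t-q_{t-k})S_k(t)$. The sequence $q$ and its shift by $k_*$ have disjoint supports, so $\sum_tq_t^2\le\sum_t(q_t-q_{t-k_*})^2$. Thus, for each $k\in\Lags$, the corresponding term of the display has norm at most
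\[
\Big(\frac1k\sum_t(q_t-q_{t-k})^2\Big)^{1/2}\Big(\frac1k\sum_t\|S_k(t)\|^2\Big)^{1/2}.
\]
Sum over $k$ and apply the Cauchy--Schwarz inequality.

(b) The map $N$ is a Hilbert norm on sequences. The sequence whose only nonzero entry is $\xi_t$ has norm $\sqrt J\|\xi_t\|$. Hence $\xi$ is a sum of Hilbert-valued martingale differences of norms at most $\sqrt Jb_t$. By~\cite[Theorem~3.5]{Pin}, a sum of Hilbert-valued martingale differences with norms at most $\beta_t$ has norm at least $u$ with probability at most $2\exp(-u^2/(2\sum_t\beta_t^2))$.
\end{proof}

Given points $y_t\in\X$, let $a_t$ be the tangent of $g_t$ at $y_t$, and let
\[
\bar a_t(x)=\int\big(g(y_t,\omega)+\ip{\nabla g(y_t,\omega)}{x-y_t}\big)\,P(d\omega).
\]
By convexity, $\bar a_t\le\bar g$ on $\X$.

\begin{lemma}\label{lem:pred}
Suppose that $y_t$ is $\F_{t-1}$-measurable for all $t$. With probability at least $1-1/(2T)$, for all $q\in\R^T$ and $x\in\X$,
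\[
\sum_tq_t\big(a_t(x)-\bar a_t(x)\big)\le CJ\sqrt{T\D(q)}.
\]
\end{lemma}
\begin{proof}
A tangent has slope of norm at most $1$ and intercept of absolute value at most $2$. So $a_t(x)-\bar a_t(x)=\ip{\xi_t}{(x,1)}$ for martingale differences $\xi_t\in\R^{d+1}$ with $\|\xi_t\|\le2\sqrt5$. Apply Lemma~\ref{lem:young} and $\|(x,1)\|\le\sqrt2$.
\end{proof}

\subsection{The Dimension-Free Bound}

\begin{lemma}\label{lem:free}
There are $\F_{t-1}$-measurable points $y_t\in\X$ such that, for all intervals $I\subseteq[T]$ and all $x\in\X$,
\[
\sum_{t\in I}p_t\big(\ell_t(x)-a_t(x)\big)\le4\min\{LH,\sqrt{HT}\}.
\]
\end{lemma}
\begin{proof}
If $L=0$, then $\ell_t=a_t$ for any choice of $y_t$. Otherwise let $\nu=\min\{L,\sqrt{T/H}\}$, fix any $y_1,\ldots,y_H\in\X$, and define
\[
y_{t+H}=\argmax_{y\in\X}\Big\{p_t(\ell_t-a_t)(y)-\frac\nu2\|y-y_t\|^2\Big\}.
\]
The point $y_{t+H}$ is a function of $y_t,\omega_t,x_t,p_t$, so by induction it is $\F_{t+H-1}$-measurable. Put $u_t=\|y_{t+H}-y_t\|$. By strong concavity,
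\[
p_t(\ell_t-a_t)(x)\le p_t(\ell_t-a_t)(y_{t+H})-\frac\nu2u_t^2+\frac\nu2\big(\|x-y_t\|^2-\|x-y_{t+H}\|^2\big).
\]
Summed over $t\in I$, the last term telescopes to at most $2\nu H$. Moreover,
\[
(\ell_t-a_t)(y_{t+H})\le(g_t-a_t)(y_{t+H})\le\min\{Lu_t^2/2,\ 2u_t\}.
\]
If $\nu=L$, the first two terms have a nonpositive sum, and the total is at most $2LH$. If $\nu=\sqrt{T/H}$, their sum is at most $2u_t-\nu u_t^2/2\le2/\nu$, and the total is at most $2\nu H+2T/\nu=4\sqrt{HT}$.
\end{proof}

\subsection{The Finite-Dimensional Bound}

\begin{lemma}\label{lem:chain}
Let $g$ satisfy Assumption~\ref{as:basic}, and let $d\le T$. With probability at least $1-1/(2T)$, for all $q\in[0,1]^T$ and $x\in\X$,
\[
\sum_tq_t\big(\ell_t(x)-\bar g(x)\big)\le CJ^2\sqrt{(T+dH)\D(q)}+CJ .
\]
\end{lemma}
\begin{proof}
Let $\mathcal N\subseteq\X$ be a $(1/T)$-net of size at most $(3T)^d$. Since $\ell_t-\bar g$ is $2$-Lipschitz, it suffices to treat $x\in\mathcal N$. Put $\epsilon_i=2^{1-i}$, and let $M$ be the least integer with $\epsilon_M\le d^{-1/2}$. Then $1\le M\le J$ and $4^M\le16d$. Also $\epsilon_M\ge2/T$, because $T\ge16$ and $d\le T$.

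\emph{Step 1: a finite set of witnesses.} We construct a deterministic set $W$ of sample values, with $\ln|W|\le CJ$, such that for all $x\in\mathcal N$, $y\in\X$, and $\epsilon\ge2/T$,
\begin{equation}\label{eq:witness}
\max_{w\in W}\big(g(y,w)-g(x,w)\big)\le\epsilon\quad\Longrightarrow\quad P\big(g(y,\omega)>g(x,\omega)+2\epsilon\big)\le\frac1T .
\end{equation}
For each pair $(x,y')\in\mathcal N^2$, let $Z(\omega)=g(y',\omega)-g(x,\omega)$ and choose a quantile $\theta$ with $P(Z>\theta)\le1/T\le P(Z\ge\theta)$. A sample of $\lceil3dT\ln(3T)\rceil$ independent draws from $P$ misses $\{Z\ge\theta\}$ with probability at most $(3T)^{-3d}$. So some realization $W$ meets this set for every pair. Under the premise of~\eqref{eq:witness}, take $y'\in\mathcal N$ within $1/T$ of $y$. Then $\theta\le\epsilon+1/T$, and hence $P(g(y,\omega)-g(x,\omega)>\epsilon+2/T)\le1/T$. This proves~\eqref{eq:witness}.

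\emph{Step 2: delayed trackers.} Fix $y_0\in\X$. For a target $x\in\mathcal N$ and a level $i\in[M]$, we maintain a point $y$, starting from $y_0$. A \emph{correction along $v$} replaces $y$ by $\Pi_\X(y+\epsilon_iv)$. In stages $s=0,1,\ldots,T$ we do the following.
\begin{itemize}
\item[(i)] If $s\ge1$ and $\ell_s(x)>\ell_s(y)+\epsilon_i$, make one correction along $\nabla\ell_s$.
\item[(ii)] While some $w\in W$ has $g(y,w)>g(x,w)+\epsilon_i$, make a correction along $-\nabla g(y,w)$.
\end{itemize}
Each correction has $\|v\|\le1$ and $\ip v{x-y}>\epsilon_i$, by convexity in case (ii). It therefore reduces $\|x-y\|^2$ by more than $\epsilon_i^2$, and there are at most $4/\epsilon_i^2=4^i$ corrections in all.

Let $z_t^i$ be the value of $y$ at the end of stage $\max\{t-H,0\}$. By (ii) and~\eqref{eq:witness},
\begin{equation}\label{eq:above}
P\big(\omega:\ g(z_t^i,\omega)>g(x,\omega)+2\epsilon_i\big)\le1/T .
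\end{equation}
Call round $t$ \emph{clean at level $i$} if there is no correction in the stages $s$ with $\max\{t-H,0\}<s\le t$. At most $4^iH$ rounds are not clean. In a clean round the test in (i) fails at $y=z_t^i$, so
\begin{equation}\label{eq:below}
\ell_t(x)\le\ell_t(z_t^i)+\epsilon_i\le g(z_t^i,\omega_t)+\epsilon_i .
\end{equation}

The \emph{transcript} $\pi_i$ lists the corrections in order. For each one it records the stage, and either the witness $w$ or a symbol for case (i). All transcripts belong to a deterministic family of at most $((T+1)(|W|+1)+1)^{4^i}\le\exp(C4^iJ)$ lists, namely those of length at most $4^i$ with nondecreasing stages and no case (i) at stage $0$. Any fixed list in this family can be replayed without knowing $x$. The replay defines a deterministic set of clean rounds, and points $z_t^i$ that depend only on $\nabla\ell_s$ for $s\le t-H$. These points are $\F_{t-1}$-measurable.

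\emph{Step 3: the chain.} Let $i(t)$ be the largest $i\in\{0,\ldots,M\}$ such that round $t$ is clean at all levels $1,\ldots,i$. Write $\clip_b(u)=\min\{b,\max\{u,0\}\}$. Define functions of $\omega$ by $\phi_t^0\equiv1$ and $\phi_t^i=\phi_t^{i-1}-h_t^i$, where
\[
h_t^i(\omega)=\begin{cases}
\clip_{3\epsilon_i}\big(\phi_t^{i-1}(\omega)-g(z_t^i,\omega)-\epsilon_i\big),&1\le i\le i(t),\\
0,&i(t)<i\le M,\\
\clip_{3\epsilon_{i(t)}}\big(\phi_t^M(\omega)-g(x,\omega)\big),&i=M+1.
\end{cases}
\]
We use the elementary inequalities
\begin{equation}\label{eq:clip}
\min\{\phi,u\}\le\phi-\clip_b(\phi-u)\le\max\{\phi-b,u\}.
\end{equation}
We have $\ell_t(x)\le g(x,\omega_t)\le1$. By induction, the left side of~\eqref{eq:clip} and~\eqref{eq:below} give $\ell_t(x)\le\phi_t^i(\omega_t)$ for every $i\le M+1$.

In the other direction, $\phi_t^0\le g(x,\cdot)+3\epsilon_0$ and $3\epsilon_{i-1}-3\epsilon_i=3\epsilon_i$. By induction, the right side of~\eqref{eq:clip} and~\eqref{eq:above} show that for $i\le i(t)$ we have $\phi_t^i\le g(x,\cdot)+3\epsilon_i$ outside a set of $P$-measure at most $i/T$. One more application gives $\phi_t^{M+1}\le g(x,\cdot)$ outside a set of measure at most $M/T$. Since $\phi_t^{M+1}\le1$ everywhere, $\int\phi_t^{M+1}dP\le\bar g(x)+2M/T$. Together, the two directions yield
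\begin{equation}\label{eq:decomp}
\ell_t(x)-\bar g(x)\le\frac{2M}T+\sum_{i=1}^{M+1}\xi_t^i,\qquad\text{where}\quad\xi_t^i=\int h_t^i\,dP-h_t^i(\omega_t).
\end{equation}

\emph{Step 4: union bounds.} Let $i\le M$ and fix lists $\pi_1,\ldots,\pi_i$. Their replay defines an $\F_{t-1}$-measurable function $h_t^i$ without reference to $x$. So $\xi^i$ is a martingale difference sequence with $|\xi_t^i|\le3\epsilon_i$. There are at most $\exp(C4^iJ)$ such tuples of lists. By Lemma~\ref{lem:young}(b), except with probability $1/(2T(M+1))$, all of them satisfy
\[
N(\xi^i)^2\le CJ\cdot4^iJ\cdot T\epsilon_i^2\le CJ^2T .
\]
For the last link, fix $\pi_1,\ldots,\pi_M$ and $x\in\mathcal N$. There are at most $\exp(CdJ)$ choices. Now $\xi^{M+1}$ is a martingale difference sequence with $|\xi_t^{M+1}|\le3\epsilon_{i(t)}$, and these bounds are deterministic. A round with $i(t)=i-1<M$ is not clean at level $i$. Thus
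\[
\sum_t\epsilon_{i(t)}^2\le T\epsilon_M^2+\sum_{i=1}^M4^iH\epsilon_{i-1}^2\le\frac Td+16HM .
\]
Except with probability $1/(2T(M+1))$, all choices therefore satisfy $N(\xi^{M+1})^2\le CJ^2(T+dHM)$.

With probability at least $1-1/(2T)$, all these bounds hold. They then apply to the actual transcripts of every $x\in\mathcal N$, and give $\sum_{i=1}^{M+1}N(\xi^i)\le CJ^2\sqrt{T+dH}$. Multiply~\eqref{eq:decomp} by $q_t\in[0,1]$, sum over $t$, and apply Lemma~\ref{lem:young}(a).
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:noise}]
If $\Gamma=\min\{LH,\sqrt{HT}\}$, take the points of Lemma~\ref{lem:free}. Since $\ell_t-\bar g\le(\ell_t-a_t)+(a_t-\bar a_t)$, the claim follows from Lemmas~\ref{lem:free} and~\ref{lem:pred} with $q=p_I$.

Otherwise $\Gamma=\min\{1,L\}\sqrt{dH}<\min\{LH,\sqrt{HT}\}$, which forces $L>0$ and $d\le T$. If $L\ge1$, Lemma~\ref{lem:chain} gives the claim. If $L<1$, take $y_t=y_0$ for all $t$, and put
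\[
r(x,\omega)=\frac{g(x,\omega)-g(y_0,\omega)-\ip{\nabla g(y_0,\omega)}{x-y_0}}{2L}.
\]
By smoothness, $0\le r\le1$ and $\|\nabla r\|\le1$, so the convex function $r$ satisfies Assumption~\ref{as:basic}. Let $\ell_t^r$ be the tangent of $r(\cdot,\omega_t)$ at $x_t$, and let $\bar r$ be the mean of $r$. Then
\[
\ell_t-\bar g=(a_t-\bar a_t)+2L(\ell_t^r-\bar r).
\]
Apply Lemma~\ref{lem:pred} to the first part and Lemma~\ref{lem:chain} to the second.
\end{proof}

\section{Analysis of the Lower Bounds}

We use the following consequence of H\"older's inequality:
\begin{equation}\label{eq:moment}
\E Z^4\le4(\E Z^2)^2\quad\Longrightarrow\quad\E|Z|\ge\tfrac12\sqrt{\E Z^2}.
\end{equation}
It applies in particular to weighted sums of independent uniform signs.

\subsection{The Minimax Lower Bound: Proof of Theorem~\ref{thm:lower}}

Let $\X$ be the unit ball. First take $g\equiv0$ and $f_t(x)=\sigma_t\ip{e_1}x$ with independent uniform signs $\sigma_t$. Every learner has expected regret $\E|\sum_t\sigma_t|\ge\sqrt T/2$ and zero violation. This proves the theorem when $d<12$ or $L=0$, since then $\Gamma\le\sqrt{12T}$. For $d\ge12$ and $L>0$, we construct a second instance with the bound $c\Gamma/\sqrt{\log T}$. The theorem follows by taking the worse of the two.

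\emph{The constraint.} Let $M,s,n$ be positive integers, to be chosen below, such that
\[
MH\le T,\qquad Ms<n,\qquad Mk\le d,\quad\text{where } k=\Big\lceil8\ln\binom ns\Big\rceil .
\]
There are unit vectors $w_S\in\R^k$, indexed by the $s$-element sets $S\subseteq[n]$, with pairwise inner products at most $1/2$. Indeed, the caps $\{u:\ip uw\ge1/2\}$ around a maximal family of such vectors cover the sphere, and each cap has normalized measure at most $e^{-k/8}$.

Split the first $Mk$ coordinates of $x$ into blocks $x^1,\ldots,x^M\in\R^k$. Put
\[
r=M^{-1/2},\qquad a=\min\{1,Lr/2\},\qquad \gamma=\frac{ar}4\cdot\frac{Ms}n .
\]
Let $\omega$ be uniform on $[n]$, and define
\[
C_\omega=\{x\in\R^d:\ \ip{w_S}{x^j}\le r/2\ \text{ for all }j\in[M]\text{ and }S\ni\omega\},\qquad
g(x,\omega)=\psi(\dist(x,C_\omega))-\gamma .
\]
Here $\psi(u)=au^2/r$ for $u\le r/2$ and $\psi(u)=a(u-r/4)$ for $u\ge r/2$. The function $\psi(\dist(\cdot,C_\omega))$ is the Moreau envelope of $a\dist(\cdot,C_\omega)$ with parameter $r/(2a)$. It is therefore convex, $a$-Lipschitz, and $(2a/r)$-smooth, where $2a/r\le L$. Since $0\in C_\omega$, we have $|g|\le1$ on $\X$ and $0\in\K$.

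For pairwise disjoint $s$-element sets $S_1,\ldots,S_M$, consider the unit vector
\[
x^\circ=(rw_{S_1},\ldots,rw_{S_M},0).
\]
If $\omega$ lies in no $S_j$, then $x^\circ\in C_\omega$. If $\omega\in S_j$, then $\dist(x^\circ,C_\omega)=r/2$: the inequality indexed by $(j,S_j)$ gives the lower bound, and halving the $j$th block gives a point of $C_\omega$. As $\psi(r/2)=ar/4$, we obtain $\bar g(x^\circ)=0$.

\emph{The losses.} For $j\in[M]$, let $I_j=\{(j-1)H+1,\ldots,jH\}$. At the start of $I_j$ the adversary knows all samples in $I_j$, and uses them to choose a set $S_j$ disjoint from $S_1,\ldots,S_{j-1}$. For $t\in I_j$, let
\[
b_t(x)=a\,\mathbf 1[\omega_t\in S_j]\big(\ip{w_{S_j}}{x^j}-3r/4\big)-\gamma .
\]
We have $b_t\le g_t$. This holds because $\psi(u)\ge\max\{0,a(u-r/4)\}$, and $\dist(x,C_\omega)\ge\ip{w_{S_j}}{x^j}-r/2$ when $\omega\in S_j$. For $t>MH$, let $b_t$ be the tangent of $g_t$ at $x^\circ$. Then again $b_t\le g_t$, and $\E[b_t(x^\circ)]=0$ because $x^\circ$ is independent of $\omega_t$.

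The adversary plays $f_t=b_t(0)-b_t$. Let $Y_j=|\{t\in I_j:\omega_t\in S_j\}|$. Since $x^\circ\in\K$, any decisions satisfy
\[
\regret(T)+\violation(T)\ge\sum_t\big(b_t(x^\circ)-b_t(x_t)+g_t(x_t)\big)\ge\sum_tb_t(x^\circ).
\]
Taking expectations,
\begin{equation}\label{eq:lb}
\E[\regret(T)]+\E[\violation(T)]\ge\frac{ar}4\sum_{j=1}^M\Big(\E Y_j-\frac{HMs}n\Big).
\end{equation}
It remains to choose the parameters and the sets. Let $k_0=\lceil8H\ln(4eT)\rceil$.

\emph{Case 1: $d\ge k_0$.} Take $M=\min\{\lfloor T/H\rfloor,\lfloor d/k_0\rfloor\}$, $s=H$, and $n=4MH$. Since $\binom ns\le(4eM)^H$, we have $k\le k_0$. Let $S_j$ consist of the samples in $I_j$ that lie outside $S_1\cup\cdots\cup S_{j-1}$, padded to size $H$ with unused elements. The earlier sets cover at most a quarter of $[n]$, so $\E Y_j\ge3H/4$. The right side of~\eqref{eq:lb} is at least
\[
\frac{arMH}8=\frac H8\min\Big\{\sqrt M,\frac L2\Big\}\ge c\min\Big\{\sqrt{HT},\sqrt{\frac{dH}{\log T}},LH\Big\}\ge\frac{c\,\Gamma}{\sqrt{\log T}} .
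\]

\emph{Case 2: $12\le d<k_0$.} Take $M=1$, $s=\min\{H,\lfloor d/12\rfloor\}$, and $n=2s$. Then $k\le\lceil16s\ln2\rceil\le12s\le d$, and $s\ge cd/\log T$. Partition $[n]$ into $s$ pairs. From each pair, put into $S_1$ the element that occurs more often among $\omega_1,\ldots,\omega_H$, breaking ties arbitrarily. If $Z_i$ is the difference between the two counts in pair $i$, then $Y_1-H/2=\frac12\sum_i|Z_i|$. We have $\E Z_i^2=H/s\ge1$ and $\E Z_i^4\le H/s+3(H/s)^2$. By~\eqref{eq:moment}, the right side of~\eqref{eq:lb} is at least
\[
\frac a{16}\sqrt{sH}\ge c\min\{1,L\}\sqrt{\frac{dH}{\log T}}\ge\frac{c\,\Gamma}{\sqrt{\log T}} .
\]
This completes the proof.\qed

\subsection{The Primal-Dual Gradient Method: Proof of Theorem~\ref{thm:fail}}

Let $n=\sqrt T$ and $\sigma=1/(256\sqrt{\ln T})$. Take $g_t(x)=x/2+\sigma\omega_t$, where the $\omega_t$ are uniform signs.

Define a zigzag $h_0,\ldots,h_n$ that starts at $h_0=0$ and takes steps of size $1/(2n)$: first $n/4$ steps up, then $n/2$ down, and then $n/4$ up. Its partial sums $s_i=h_0+\cdots+h_i$ satisfy
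\[
0\le s_i\le\frac n{32},\qquad s_{n-1}=0,\qquad\sum_{i<n}s_i^2\ge cn^3,\qquad\sum_{i<n}s_ih_i=\frac12\sum_{i<n}h_i^2\ge0 .
\]
For $1\le j<n$, let $Y_j=\sum_{i<n}s_i\omega_{jn+i+1}$, and choose $\zeta_j\in\{-1,1\}$ with $\zeta_jY_j=|Y_j|$. For $0\le i<n$, define a target path by $\hat x_{i+1}=|h_i|$ in block $0$ and by $\hat x_{jn+i+1}=\zeta_jh_i$ in block $j\ge1$. Put $\hat x_{T+1}=0$. The adversary plays
\[
f_t(x)=\Big(n(\hat x_t-\hat x_{t+1})-\tfrac12\min\{\lambda_t,1\}\Big)x .
\]
These losses are $1$-Lipschitz. They need only foresight $n$, since every block starts at $0$. As long as $\lambda_t\le1$, the iterates of~\eqref{eq:pd} follow the target path.

By the maximal form of Hoeffding's inequality, with probability at least $1-2/T^2$ we have $\frac\sigma n|\sum_{u\le t}\omega_u|\le1/128$ for all $t\le T$. We work on this event. Let $Z_t=\frac1n\sum_{u<t}g_u(\hat x_u)$. The quantity $\frac1{2n}\sum_{u<t}\hat x_u$ lies in $[0,1/32]$ for $t\le n$ and in $[1/64,3/64]$ for $t>n$. By induction, for all $t\le T+1$,
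\[
x_t=\hat x_t\qquad\text{and}\qquad\lambda_t=Z_t-\min_{u\le t}Z_u\le1/16 .
\]
For $t>n$ we have $\lambda_t\ge Z_t>0$, so the dual update is not truncated after block $0$. Summation by parts in a block $j\ge1$ gives
\[
-\sum_{i<n}\lambda_{jn+i+1}x_{jn+i+1}=\frac{\zeta_j}n\sum_{i<n}s_i\Big(\frac{\zeta_jh_i}2+\sigma\omega_{jn+i+1}\Big)\ge\frac\sigma n|Y_j| .
\]
Also $\sum_t(x_t-x_{t+1})x_t=\frac12\sum_t(x_t-x_{t+1})^2\ge0$, because $x_1=x_{T+1}=0$. Comparing with the point $0\in\K$,
\[
\regret(T)\ge\sum_tf_t(x_t)\ge-n+\frac\sigma{2n}\sum_{j=1}^{n-1}|Y_j| .
\]
By~\eqref{eq:moment}, the right side has expectation at least $c\sigma n^{3/2}-n$. The regret and the right side are both $O(T)$ in absolute value, so the excluded event changes the expectation by $O(1/T)$. Hence $\E[\regret(T)]=\Omega(T^{3/4}/\sqrt{\log T})$.\qed

\end{document}
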